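# Tensor decomposition by elimination: unique structured factors, asymptotically within twice the generic rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear structure in the factor matrices can make a tensor decomposition computable without iterations. We show that an affine structure can be fixed once for a given format, so that *every* tensor has exactly one structured decomposition, and that this decomposition can be short. For the format $n_1\times\dots\times n_d$, put $N=\prod n_k$ and $D=\sum(n_k-1)$. Over any infinite field, block triangular factors yield at most $(2+o(1))N/D$ rank-1 terms as $D\to\infty$, which is asymptotically at most twice the generic rank. After a precomputation that does not involve the tensor, the factors are obtained with $O(N^2)$ additions and multiplications. Over the real or complex field, and when the largest dimension is $o(D)$, the constant 2 is optimal among all affine structures with this existence and uniqueness property.

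## 1. MOTIVATION

Gaussian elimination splits any matrix into rank-1 terms in finitely many steps. For tensors, Comon, Sørensen and Tsigaridas [1] pointed out how scarce such algorithms are. They showed that when some factor matrices lie in known linear spaces (Toeplitz, banded, triangular), a *structured canonical decomposition* (SCanD) can be reduced to linear systems and SVDs. Their tensor must come from the structured model, and its rank must be visible in an unfolding matrix. We ask whether structure can give a finite algorithm for all tensors, and how many terms this costs.

Consider order $d\ge3$, with all dimensions equal to a large $n$. The generic rank is about $n^{d-1}/d$ [2]. Every real or complex tensor has rank at most twice the generic rank [3], and for $d=3$ the complex maximal rank is even asymptotic to it [4]. These are existence theorems, and they start from decompositions of generic tensors. The shortest finite constructions of polynomial cost known to us treat matrix slices in pairs [5], and use about $n^{d-1}/2$ terms. They lose a factor $d/2$.

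We reduce this loss to a factor 2, in all large formats and over all infinite fields (Theorem 7). The decomposition is unique within its structure, and its factors are polynomials in the entries of the tensor. The resulting bound on the rank over $\mathbb Q$ also seems to be new. We then prove a converse over $\mathbb R$ and $\mathbb C$: when each dimension is small compared with their sum, no affine structure that gives every tensor a unique decomposition can lower the factor 2 (Theorem 10). For large cubic formats, Theorem 7 improves on $n^{d-1}/2$ in every order $d\ge4$. In order three, a separate finite algorithm, with divisions and without uniqueness, uses $7n^2/16+O(n)$ terms (Proposition 12).

The closest precursor concerns the format $2\times\dots\times2$. Kirichenko [6] shortens Boolean polynomials by a triangular elimination whose pivots form a directed covering of the cube. With the coverings of [7], this gives $O(2^d/d)$ terms. Triangular supports also appear in canonical forms of cubics [8]. Our construction eliminates whole blocks, so that a *fractional* covering is enough. The continuous limit of that covering problem has an exact solution.

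## 2. NOTATION

Throughout, $\mathbb K$ is an infinite field. We write $\mathbf a$ for a vector, $\mathbf A$ for a matrix and $\mathcal T$ for a tensor. A *format* is a list $n_1\ge\dots\ge n_d\ge2$, and
$$N=\prod_k n_k,\qquad D=\sum_k(n_k-1).$$
A rank-1 tensor has $D+1$ parameters, so the generic rank is at least $N/(D+1)$. For factor matrices $\mathbf A^{(k)}\in\mathbb K^{n_k\times R}$ with columns $\mathbf a^{(k)}_r$, let
$$\Phi(\mathbf A^{(1)},\dots,\mathbf A^{(d)})=\sum_{r=1}^R\mathbf a_r^{(1)}\otimes\dots\otimes\mathbf a_r^{(d)} .$$

Multi-indices are compared coordinatewise, and $j[k\to l]$ is $j$ with its $k$th coordinate replaced by $l$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. In $\mathbb K^{q_1}\otimes\dots\otimes\mathbb K^{q_d}$, a *mode-$k$ fibre space* is a subspace
$$\mathbf x_1\otimes\dots\otimes\mathbf x_{k-1}\otimes\mathbb K^{q_k}\otimes\mathbf x_{k+1}\otimes\dots\otimes\mathbf x_d .$$

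Finally, let $\phi(x)=J_1(2\sqrt x)/\sqrt x$, where $J_1$ is the Bessel function. We use the integral inequality of Oleszkiewicz and Pełczyński [9]:
$$\int_0^\infty|\phi(x)|^s\,dx\le\frac2s\qquad(s\ge2).\tag{1}$$

## 3. UNIVERSAL STRUCTURES

In [1], factors lie in linear spaces, and the scale is fixed by setting a parameter to 1. We therefore work with affine spaces.

**Definition 1.** A *structure of length $R$* is a list of affine subspaces $\mathbb A_k\subset\mathbb K^{n_k\times R}$, $1\le k\le d$. An SCanD of $\mathcal T$ is a point of $\prod_k\mathbb A_k$ that $\Phi$ maps to $\mathcal T$. The structure is *universal* if every tensor has exactly one SCanD.

Cut the index range of each mode into consecutive blocks, numbered from 1. A choice of one block per mode is a *cell* $j=(j_1,\dots,j_d)$. Write $\mathcal T[j]$ for the corresponding subtensor, and $\mathbf a[l]$ for block $l$ of a vector. The cells with given $j_2,\dots,j_d$ form a *row of cells*.

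**Definition 2.** A *triangular pattern* is a list of rank-1 terms of two kinds.

- A *pivot term* at the cell $p$. In every mode $k$, the block $\mathbf a^{(k)}[l]$ is zero for $l<p_k$, is a fixed vector for $l=p_k$, and is free for $l>p_k$.
- A *fibre term* on the row of cells through $p$. The vector $\mathbf a^{(1)}$ is entirely free. For $k\ge2$, the block $\mathbf a^{(k)}[p_k]$ is a fixed vector and the other blocks are zero.

In both cases a free block $\mathbf a^{(k)}[l]$ is *assigned* to the cell $p[k\to l]$. It *supplies* that cell with the mode-$k$ fibre space defined by the fixed vectors of its term in the other modes. The pattern is *complete* if, in every cell, the supplied spaces span all subtensors.

**Lemma 3.** *A complete pattern with $R$ terms becomes a universal structure when suitable free entries are set to zero. After a precomputation independent of $\mathcal T$, the SCanD of $\mathcal T$ is obtained with $O(dRN+N^2)$ additions and multiplications.*

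*Proof.* Let $\mathbf u_j$ collect the free entries assigned to $j$. A pivot term at $p$ contributes to $\mathcal T[j]$ only if $p\le j$. Its free blocks occurring there are assigned to cells $p[k\to j_k]\le j$. One of these cells equals $j$ exactly when $p$ and $j$ differ in a single coordinate. In that case all the other blocks occurring are fixed vectors. A fibre term contributes linearly, through its block assigned to $j$. Hence
$$\mathcal T[j]=\mathbf M_j\mathbf u_j+F_j,\tag{2}$$
where $\mathbf M_j$ is a constant matrix and $F_j$ is a polynomial in the $\mathbf u_{j'}$ with $j'\le j$, $j'\ne j$.

Completeness says that each $\mathbf M_j$ is onto. Keep a maximal independent set of its columns, and set the other entries of $\mathbf u_j$ to zero. The equations (2), taken in lexicographic order, now have exactly one solution. Evaluating all the $F_j$ costs $O(dRN)$ operations. Applying the precomputed inverses costs $O(N^2)$. ∎

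Completeness survives the deletion of the last rows of a factor matrix, because this projects the supplied spaces onto those of the smaller pattern. We may therefore enlarge the dimensions when constructing a pattern.

The next two lemmas reduce completeness to counting. The first is the stationarity argument of Ådlandsvik, Nenashev, and Taveira Blomenhofer and Casarotti [2, Lemma 3.2]. We recall its proof, which works in every characteristic.

**Lemma 4.** *Let $\mathbb K$ be algebraically closed, let $W=\bigotimes_k\mathbb K^{q_k}$ have dimension $Q$, and let $V\subset W$ be a subspace of dimension $\tau\ge1$. Then $\lfloor Q/\tau\rfloor+\tau$ generic translates of $V$ under $G=\prod_k GL_{q_k}$ span $W$.*

*Proof.* Let $\alpha_s=\dim\big(g_0V\cap(g_1V+\dots+g_sV)\big)$ for generic $g_i$. This sequence is nondecreasing, bounded by $\tau$, and positive at $s=\lfloor Q/\tau\rfloor$. So $0<\alpha_s=\alpha_{s+1}$ for some $s<\lfloor Q/\tau\rfloor+\tau$.

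Take $g_0,\dots,g_s,g'_1,\dots,g'_s$ generic. The space $g_0V$ meets the sum of any $s$, or any $s+1$, of the other translates in dimension $\alpha_s$. Exchanging one translate for another thus leaves the intersection unchanged. After $s$ exchanges, we see that a fixed nonzero vector of $g_0V\cap\sum_{i\ge1}g_iV$ lies in $\sum_i g_i'V$ for generic $g'$. The vectors with this property form a $G$-stable subspace. It is all of $W$, since $W$ is irreducible. ∎

**Lemma 5.** *For all $L\ge0$ and $\eta>0$ there is a constant $C$ with the following property. Let $q\ge1$ be an integer, and let $W=\bigotimes_k\mathbb K^{q_k}$ have dimension $Q\ge Cq^2$, with $q_1=\dots=q_L=q$. If*
$$a_0+q(a_1+\dots+a_L)\ge(1+\eta)Q,$$
*then $a_0$ generic rank-1 tensors, together with $a_k$ generic mode-$k$ fibre spaces for each $k\le L$, span $W$.*

*Proof.* Spanning is the nonvanishing of a minor, so one example over the algebraic closure suffices. Put
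$$\tau=q\lceil2(L+1)/\eta\rceil,\qquad s=\lfloor Q/\tau\rfloor+\tau,\qquad b_k=\lfloor a_k/s\rfloor .$$
For $C$ large, we have $Q/q\ge\tau$ and $(1+\eta)Q/s\ge(1+\eta/2)\tau$. Hence
$$b_0+q(b_1+\dots+b_L)\ge(1+\eta/2)\tau-(L+1)q\ge\tau .$$
Choose pairwise disjoint coordinate fibres, at most $b_k$ in mode $k$, and at most $b_0$ single entries, until at least $\tau$ entries are covered. This is possible: while fewer than $\tau$ entries are covered, one of the $Q/q$ fibres of each mode $k\le L$ is untouched.

Let $V$ be a $\tau$-dimensional subspace of their span. By Lemma 4, $s$ translates of $V$ span $W$. They lie in the span of $sb_0\le a_0$ rank-1 tensors and of $sb_k\le a_k$ fibre spaces in each mode $k$. ∎

It remains to place the pivots. The density below goes back to Szegő's positivity theorem [10]; see also [11].

**Lemma 6.** *Let $L\ge0$ and $\gamma\ge0$, with $\gamma>0$ or $L\ge3$. There is a locally integrable function $\mu\ge0$ on $[0,\infty)^L$ such that, almost everywhere,*
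$$\gamma\mu(t)+\sum_{k=1}^L\int_0^{t_k}\mu(t[k\to x])\,dx=1.\tag{3}$$
*For $\theta_1,\dots,\theta_L>0$, its mean on $\prod_k[0,\theta_k]$ is*
$$\kappa(\gamma,\theta)=\int_0^\infty e^{-\gamma x}\prod_{k=1}^L\phi(\theta_kx)\,dx .$$
*If $\Theta=2\gamma+\sum_k\theta_k$ and every $\theta_k$ is at most $\Theta/2$, then $\kappa(\gamma,\theta)\le2/\Theta$.*

*Proof.* For $L=0$, take $\mu=1/\gamma$. Otherwise, let $Z_0$ be a circular complex Gaussian variable of variance $\gamma$, and let $\psi_2,\dots,\psi_L$ be uniform angles, all independent. For positive $t_2,\dots,t_L$, define $\mu(\cdot,t_2,\dots,t_L)$ as the probability density of $|Z|^2$, where
$$Z=Z_0+\sum_{k=2}^L\sqrt{t_k}\,e^{\mathrm i\psi_k}.$$
This density clearly exists if $\gamma>0$. If $L\ge3$, condition on $Y=Z-\sqrt{t_2}\,e^{\mathrm i\psi_2}$, which is almost surely nonzero. Then $|Z|^2$ has the law of $|Y|^2+t_2+2|Y|\sqrt{t_2}\cos\psi_2$, which has a density.

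If $t_k$ is exponential with rate $s_k$, then $\sqrt{t_k}\,e^{\mathrm i\psi_k}$ is circular Gaussian with variance $1/s_k$. With independent such $t_2,\dots,t_L$, the variable $|Z|^2$ is exponential with mean $v=\gamma+\sum_{k\ge2}1/s_k$. The Laplace transform of $\mu$ is therefore
$$\hat\mu(s)=\frac1{s_2\cdots s_L\,(1+s_1v)}=\frac{1}{s_1\cdots s_L\,\big(\gamma+\sum_k1/s_k\big)} .$$
Both sides of (3) thus have the transform $1/(s_1\cdots s_L)$, which proves (3).

Now let $U_k$ be independent and uniform in the centred discs of radii $\sqrt{\theta_k}$. By definition, the mean of $\mu$ on the box is
$$\theta_1^{-1}\,\Pr\big(|Z_0+U_2+\dots+U_L|^2\le\theta_1\big).\tag{4}$$
This is $\pi$ times the density at 0 of $Z_0+U_1+\dots+U_L$. The characteristic function of that sum is $e^{-\gamma x}\prod_k\phi(\theta_kx)$ with $x=|\xi|^2/4$, and it is integrable. Fourier inversion gives the stated mean.

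Finally, apply Hölder's inequality with the exponents $\Theta/\theta_k\ge2$ and, if $\gamma>0$, the exponent $\Theta/(2\gamma)$. By (1), each integral $\int_0^\infty|\phi(\theta_kx)|^{\Theta/\theta_k}dx$ is at most $2/\Theta$. Also $\int_0^\infty e^{-\Theta x/2}dx=2/\Theta$. The bound follows. ∎

## 4. NON-ITERATIVE SOLUTION IN ALL LARGE FORMATS

**Theorem 7.** *Let $\mathbb K$ be an infinite field and $\varepsilon>0$. There is $D_0$ such that every format with $D\ge D_0$ has a universal structure of length*
$$R\le(2+\varepsilon)\frac ND .$$
*After a precomputation independent of the tensor, the SCanD is obtained with $O(N^2)$ additions and multiplications.*

*If $d\ge3$ is fixed, $D\to\infty$ and $n_k/D\to\theta_k>0$ for every $k$, then one can take $R\le(\kappa(0,\theta)+o(1))N/D$.*

*Proof.* By Lemma 3 it is enough to construct complete patterns. The operation count then follows from $d\le D$.

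If the first assertion fails, it fails along a sequence of formats with $D\to\infty$. Put $n_k=1$ for $k>d$, and pass to a subsequence on which every $(n_k-1)/D$ has a limit $\theta_k$. Let $\theta_0=1-\sum_{k\ge1}\theta_k\ge0$. There is always a complete pattern made of $N/n_1$ fibre terms, so we may assume $\theta_1<1/2$.

*Step 1: three kinds of modes.* Fix a small $\eta>0$ with $\theta_1\le\frac12-\eta$, and put $\gamma=(1-\eta)\theta_0/2$. If finitely many of $\theta_1,\theta_2,\dots$ are nonzero, let $L$ be their number. Otherwise take any $L\ge3$ with $\sum_{k>L}\theta_k\le\eta$. If $L\le2$, then $\theta_0>0$, so Lemma 6 applies in all cases. Since $\Theta\ge1-2\eta\ge2\theta_1$, it gives
$$\kappa(\gamma,\theta)\le\frac2{1-2\eta}.\tag{5}$$

Call the modes $1,\dots,L$ *long*. If $L\le2$, call *auxiliary* the shortest run of modes $L+1,L+2,\dots$ whose dimensions have product at least $D^3$. If $L\ge3$, there are no auxiliary modes. All remaining modes are *short*.

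We check that this run exists when $L\le2$. A set of modes beyond $L$ with product below $D^3$ has at most $3\log_2D$ members. At most six of them have dimension above $\sqrt D$, and each has dimension $o(D)$. Their dimensions therefore sum to $o(D)$. Since $\theta_0>0$, the run exists for large $D$, and its dimensions also sum to $o(D)$. In all cases,
$$\sum_{k\text{ short}}(n_k-1)\ge(\theta_0-o(1))D.\tag{6}$$

*Step 2: the pattern.* Fix a mesh $0<h<1$, and put $q=\lceil hD\rceil$ and $m_k=\lfloor\theta_k/h\rfloor+1$ for $k\le L$. For large $D$ we have $m_kq\ge n_k$. Enlarge each long mode to $m_k$ blocks of size $q$. Each auxiliary mode is a single block, and short modes have blocks of size 1.

Let $N'$ be the number of entries of the enlarged format, so that $N'/N\to\prod_{k\le L}(m_kh/\theta_k)$. All cells have the same number $Q$ of entries, and $Q/D^2\to\infty$.

For $i\in\prod_{k\le L}\{1,\dots,m_k\}$, let $\mu_i$ be the mean of $\mu$ on the cube $\prod_k[(i_k-1)h,\,i_kh]$. Averaging (3) over this cube gives
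$$\gamma\mu_i+h\sum_{k=1}^L\sum_{l\le i_k}\mu_{i[k\to l]}\ge1.\tag{7}$$
Put $\nu_i=\lceil(1+\eta)\mu_iQ/D\rceil$.

For a cell $j$, write $i=(j_1,\dots,j_L)$ and $v(j)=\sum_{k\text{ short}}(j_k-1)$. Call $j$ *bad* if $v(j)<\gamma D$. Mode 1 is not short, so bad cells come in whole rows. Let $q_1$ be the block size in mode 1. The pattern consists of:

1. $\nu_i$ pivot terms at every cell $j$;
2. $L\max_{i_1}\nu_i$ fibre terms on every row of cells (none if $L=0$);
3. $Q/q_1$ further fibre terms on every bad row.

*Step 3: completeness.* In a bad cell, the terms of the third group generically supply a spanning family. Consider a cell $j$ that is not bad.

The pivots that precede $j$ in a single short mode supply $a_0=v(j)\nu_i$ rank-1 tensors. Those that precede it in a single long mode $k$ supply $\sum_{l<i_k}\nu_{i[k\to l]}$ mode-$k$ fibre spaces. The second group supplies at least $L\nu_i$ more mode-1 fibre spaces, which make up for the missing indices $l=i_k$. If $a_k$ is the total number supplied in mode $k$, then (7) yields
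$$a_0+q\sum_{k=1}^La_k\ \ge\ \gamma D\nu_i+hD\sum_{k=1}^L\sum_{l\le i_k}\nu_{i[k\to l]}\ \ge\ (1+\eta)Q .$$
These spaces come from distinct terms, so their fixed vectors can be chosen independently. By Lemma 5, for large $D$ they span the cell generically. There are finitely many cells and $\mathbb K$ is infinite, so one choice of fixed vectors works for all of them.

*Step 4: the number of terms.* Let $\bar\mu_h$ be the average of the $\mu_i$, and let $\beta$ be the fraction of bad cells. There are $N'/Q$ cells, so
$$R\le\frac{N'}{D}\Big[(1+\eta)(\bar\mu_h+Le_h)+(L+1)\frac DQ+\beta\frac D{n_1}\Big],\tag{8}$$
where $e_h=0$ if $L=0$, and otherwise
$$e_h=\frac1{m_1\cdots m_L}\sum_{i_2,\dots,i_L}\max_{i_1}\mu_i\le\frac1{\theta_1\cdots\theta_L}\int\Big(\sup_{x\ge0}\int_x^{x+h}\mu(t)\,dt_1\Big)dt_2\cdots dt_L .$$
The outer integral is over $\prod_{k\ge2}[0,\theta_k+1]$. Its integrand is at most 1 and tends to 0 with $h$, because $\mu$ is a probability density in $t_1$. Hence $e_h\to0$ as $h\to0$. Also $\bar\mu_h\to\kappa(\gamma,\theta)$.

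If $\theta_0=0$, then $\beta=0$. Otherwise, draw a cell uniformly at random. Then $v(j)$ is a sum of independent variables with ranges $n_k-1\le n_{L+1}$. By (6), its mean exceeds $\gamma D+\eta\theta_0D/4$ for large $D$. Hoeffding's inequality gives $\beta\le\exp(-cD/n_{L+1})$ with $c=\eta^2\theta_0^2/8$. Since $e^{-y}\le2/y^2$ and $n_{L+1}\le n_1$,
$$\limsup\ \beta D/n_1\le2\theta_{L+1}/c^2 .$$
This is either zero, or at most $\eta$ once $L$ has been taken large enough in Step 1.

Let $D\to\infty$ in (8), and then take $h$ small. We obtain complete patterns with
$$\limsup RD/N\le(1+\eta)\kappa(\gamma,\theta)+2\eta.\tag{9}$$
By (5), this is below $2+\varepsilon$ for small $\eta$, a contradiction.

For the last assertion, run Steps 2 to 4 with $L=d$ and $\gamma=0$. There are no bad cells, and (9) holds for every $\eta>0$ without any restriction on $\theta_1$. ∎

A structure built over $\mathbb Q$ remains universal over $\mathbb R$ and $\mathbb C$, since the matrices in (2) are the same. The theorem also extends the bound of [3], in asymptotic form, to fields where its proof does not apply.

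**Corollary 8.** *Over any infinite field, and in particular over $\mathbb Q$, the maximal rank is at most $(2+o(1))N/D$ as $D\to\infty$.*

## 5. LOWER BOUNDS FOR ARBITRARY STRUCTURES

In this section the structure is arbitrary. It may tie different columns together, as a Toeplitz structure does. We first show that it has a triangular shape in generic coordinates. The first half of the proof is an elementary case of the Borel-fixedness of generic initial modules [12, Ch. 15].

**Lemma 9.** *Given any structure, after a change of basis in each mode there are integers $0\le p_{kr}\le n_k$ with the following properties. Put*
$$P_r=\sum_kp_{kr},\qquad w_k(i,r)=i-1+P_r-p_{kr}.$$

*(i) The entries $(i,r)$ with $i\le p_{kr}$ form a system of affine coordinates on $\mathbb A_k$.*

*(ii) Let $\mathbf X_{kir}$ be the change in $\mathbf A^{(k)}$ when the coordinate $(i,r)$ increases by 1 and the other coordinates stay fixed. Its entry $(i',s)$ is zero unless $w_k(i',s)\ge w_k(i,r)$.*

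*Proof.* Fix a mode $k$ and choose a generic basis of $\mathbb K^{n_k}$. Each position $(i,r)$ defines a linear form on the direction space of $\mathbb A_k$. A set of positions is independent for a generic basis exactly when it is independent for some basis. Independence is therefore invariant under permutations of the row index $i$.

Call a maximal independent set of positions a *frame*. Call it a *staircase* if it has the form $\{(i,r):i\le p_r\}$. We claim that, for any integers $e_r$, some frame of minimal total weight for the weights $i-1+e_r$ is a staircase.

Order the positions by weight, breaking ties by $r$. The positions that are not in the span of their predecessors form a frame of minimal weight. Suppose that $(i,r)$, with $i<n_k$, is in the span of its predecessors. The cyclic shift of the row index sends it to $(i+1,r)$, and sends its predecessors to predecessors of $(i+1,r)$. So $(i+1,r)$ is also in the span of its predecessors. This proves the claim.

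Now choose one staircase frame in each mode so that $\sum_rP_r^2$ is minimal. Fix $k$ and put $e_r=P_r-p_{kr}$. Every staircase frame $(p'_r)$ of mode $k$ satisfies $\sum_rp'_r=\dim\mathbb A_k$. Its weight is therefore $\frac12\sum_r(p'_r+e_r)^2$ plus a constant. So the chosen frame has minimal $w_k$-weight among staircases, and by the claim among all frames.

If $\mathbf X_{kir}$ is nonzero at $(i',s)$, then replacing $(i,r)$ by $(i',s)$ gives a frame. Minimality now yields (ii). ∎

**Theorem 10.** *(a) Over $\mathbb C$, every universal structure has length*
$$R\ge\frac{2N}{D+n_1+1}.$$

*(b) Over $\mathbb R$ or $\mathbb C$, suppose that the tensors admitting an SCanD contain a nonempty open set, and that no tensor has infinitely many. Then $R\ge(2-o(1))N/D$ as $n_1/D\to0$.*

*Proof.* Use the coordinates of Lemma 9, and let $\mathbf O$ be the point of $\prod_k\mathbb A_k$ where they all vanish. At $\mathbf O$, the first $p_{ks}$ entries of $\mathbf a_s^{(k)}$ are zero. Give the tensor entry $(j_1,\dots,j_d)$ the *level* $\sum_k(j_k-1)$. The mean level is $D/2$.

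(a) Since $\Phi$ is bijective, $\sum_rP_r=\sum_k\dim\mathbb A_k=N$. An injective holomorphic map $\mathbb C^N\to\mathbb C^N$ has an invertible differential at every point [13].

The differential at $\mathbf O$ sends $\mathbf X_{kir}$, with columns $\mathbf x_s$, to
$$\sum_s\mathbf a_s^{(1)}\otimes\dots\otimes\mathbf x_s\otimes\dots\otimes\mathbf a_s^{(d)},$$
with $\mathbf x_s$ in mode $k$. The entry $(i',s)$ of $\mathbf X_{kir}$ contributes only at levels at least $i'-1+\sum_{l\ne k}p_{ls}=w_k(i',s)$. By (ii), this column of the Jacobian matrix vanishes at all levels below $w_k(i,r)$.

A nonzero term of the Jacobian determinant matches the columns with the $N$ tensor entries. Summing levels along this matching gives
$$\frac{ND}2\ \ge\ \sum_{r,k}\sum_{i\le p_{kr}}w_k(i,r)=\sum_rP_r^2-\sum_{r,k}\frac{p_{kr}(p_{kr}+1)}2\ \ge\ \frac{N^2}R-\frac{n_1+1}2N .$$
This is the stated bound.

(b) Now $\sum_rP_r\ge N$. Fix $0<\varepsilon\le1/6$ and assume $n_1\le\varepsilon D$. Call $r$ *heavy* if $P_r\ge(\frac12+5\varepsilon)D$, and let $H$ be the sum of $P_r$ over the heavy $r$. Then
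$$N\le H+(\tfrac12+5\varepsilon)DR.\tag{10}$$

Draw a set $S$ of modes, including each independently with probability $\varepsilon$. Consider the directions $\mathbf X_{kir}$ with $k\in S$ and $r$ heavy. Their expected number is $\varepsilon H$. By (ii), they affect only terms $s$ with $P_s\ge P_r-2n_1\ge(\frac12+3\varepsilon)D$.

For any $s$ with $P_s\ge(\frac12+3\varepsilon)D$, the variable $Y_s=\sum_{k\notin S}p_{ks}$ has mean at least $(\frac12+2\varepsilon)D$. Its variance is at most $\sum_kn_k^2\le2n_1D=o(D^2)$. Call such an $s$ *unlucky* if $Y_s<(\frac12+\varepsilon)D$. By Chebyshev's inequality, the expected number of unlucky terms is $o(R)$.

Keeping all the vectors of one term fixed imposes at most $2D$ linear conditions. So, for some $S$, the span of the directions considered contains a subspace $V$ that fixes every unlucky term, with
$$\dim V\ge\varepsilon H-o(DR).$$

On $\mathbf O+V$, each term that varies keeps its vectors in the modes outside $S$. It is thus supported at levels at least $Y_s\ge(\frac12+\varepsilon)D$. The level of a random entry also has variance $o(D^2)$, so only $o(N)$ entries have such levels.

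A real or complex polynomial map into a space of smaller dimension has an infinite fibre, by the constant rank theorem. Hence $\dim V=o(N)$, and $H=o(N+DR)$. Insert this in (10) and let $\varepsilon\to0$. ∎

**Corollary 11.** *Over $\mathbb R$ or $\mathbb C$, as $n_1/D\to0$, the least length of a universal structure is $(2+o(1))N/D$. It is asymptotic to twice the generic rank.*

*Proof.* Combine Theorems 7 and 10(b). The generic rank lies between $N/(D+1)$ and $N/(D+1)+D+1$ [2, Theorem 4.8]. The argument of Step 1 shows that $N\ge D^3$ eventually, so the generic rank is asymptotic to $N/D$. ∎

## 6. EXAMPLES

### 6.1. Binary formats

Identify $2\times2\times2$ tensors with multilinear polynomials in $x,y,z$. Each of them is uniquely of the form
$$u_0+(1+u_1x)(1+u_2y)(1+u_3z)+x(1+u_4y)(1+u_5z)+(u_6+u_7x)yz .$$
The unknowns are read off in order, from the coefficients of $1,x,y,z,xy,xz,yz,xyz$. This is Lemma 3 with two pivot terms and two fibre terms.

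No term is saved at this size. As $d\to\infty$, however, Corollary 11 shows that the least length in the real or complex format $2\times\dots\times2$ is $(2+o(1))2^d/d$.

### 6.2. Cubic formats of fixed order

Let $n_k=n\to\infty$ with $d\ge3$ fixed, and let $\rho$ be the least length of a universal structure over $\mathbb C$. Theorem 10(a), Theorem 7 and formula (4) give
$$\frac2{d+1}\ \le\ \frac{\rho}{n^{d-1}}\ \le\ c_d+o(1),\qquad c_d=\Pr\big(|U_1+\dots+U_{d-1}|\le1\big)\le\frac2d,$$
where the $U_k$ are independent and uniform in the unit disc. For instance,
$$c_3=1-\frac{3\sqrt3}{4\pi}\approx0.587,\qquad c_4=1-\frac{16}{3\pi^2}\approx0.460 .$$
Thus $c_d<1/2$ for all $d\ge4$.

For unequal dimensions, $\pi^{d-1}\kappa(0,\theta)$ is the volume of the section of the unit polydisc by the hyperplane $\sum_k\sqrt{\theta_k}\,z_k=0$, and $1\le\kappa(0,\theta)\le2$ [9].

### 6.3. Order three, with divisions

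For $n\times n\times n$ tensors, a universal structure over $\mathbb C$ needs at least $n^2/2$ terms. Without uniqueness one can do better, by combining elimination with the pairing of slices used in [5].

**Proposition 12.** *Over an infinite field, every $n\times n\times n$ tensor can be decomposed into $7n^2/16+O(n)$ rank-1 terms with polynomially many field operations and zero tests.*

*Proof.* It suffices to find that many rank-1 matrices whose span contains all the slices. Start with the $3n-2$ elementary matrices that span the tridiagonal matrices. Add zero slices so that the number of slices is a multiple of 4.

Suppose that the remaining slices are supported in the leading $m\times m$ block, and take two of them, $\mathbf T_1$ and $\mathbf T_2$. Let $\mathbf Z$ be the $m\times m$ lower shift matrix, and fix distinct nonzero scalars $\lambda_1,\dots,\lambda_m$. Put
$$\mathbf B=\mathbf T_1+t\mathbf I,\qquad\mathbf X=(\mathbf T_2+t\mathbf Z)\mathbf B^{-1},\qquad\mathbf b_r=(\lambda_r\mathbf I-\mathbf X)^{-1}\mathbf e_1 .$$
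The entries of $\mathbf X$ and $\mathbf b_r$ are rational functions of $1/t$. At $1/t=0$ we have $\mathbf X=\mathbf Z$ and $\mathbf b_r=(\lambda_r^{-1},\dots,\lambda_r^{-m})^{\mathsf T}$. So, for all but polynomially many values of $t$, the matrix $\mathbf B$ is invertible and the $\mathbf b_r$ form a basis with nonzero last entries. Find such a $t$ by trial.

Write $\mathbf B=\sum_r\mathbf b_r\mathbf c_r^{\mathsf T}$. The $\mathbf c_r$ also form a basis. Since $\mathbf X\mathbf b_r=\lambda_r\mathbf b_r-\mathbf e_1$,
$$\mathbf T_2+t\mathbf Z=\sum_r\lambda_r\mathbf b_r\mathbf c_r^{\mathsf T}-\mathbf e_1\Big(\sum_r\mathbf c_r\Big)^{\mathsf T}.$$
Thus $m+1$ new rank-1 matrices account for both slices. The last rows of the $\mathbf b_r\mathbf c_r^{\mathsf T}$ span $\mathbb K^m$, so subtracting combinations of them clears row $m$ of every other slice.

Apply the transposed construction to the next two slices, and set row $m$ of the resulting matrices to zero. They still account for these two slices, whose row $m$ is zero. Their last columns span $\mathbb K^{m-1}$, so they clear column $m$ of the remaining slices without refilling row $m$.

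Four slices therefore cost at most $2m+2$ terms and lower $m$ by one. The total is at most
$$3n+\sum_{0\le i<n/4}\big(2(n-i)+2\big)=\tfrac7{16}n^2+O(n).\qquad∎$$

## 7. CONCLUDING REMARKS

The length of these decompositions depends only on the format, so they are not meant to recover the factors of a tensor of small rank. Arithmetic is exact, and neither numerical stability nor bit size has been studied. The proof gives no explicit value of $D_0$.

Two questions remain open. In fixed order, we do not know whether the polydisc constant $\kappa(0,\theta)$ is optimal. Also, Theorem 10 concerns fixed affine structures, and Proposition 12 shows that other finite algorithms can go below its part (a) in order three. We do not know whether any finite algorithm of polynomial cost can lower the factor 2 in high order.
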